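\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\tp}{\mathbf{t}}
\newcommand{\uchi}{\overline{\chi}}
\newcommand{\lchi}{\underline{\chi}}
\newcommand{\Hnorm}[1]{\|#1\|_{\mathsf{H}}}

\title{\bf A generic cyclicity theorem for zero-sum games\\ with finite state space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a zero-sum stochastic game with $n$ states and arbitrary action spaces. When its ergodic equation is solvable, the finite horizon values, corrected by their linear growth, approach a periodic orbit. The period can be as large as $\binom{n}{\lfloor n/2\rfloor}$. We show that such periods are exceptional. Add a payment $G_{ij}$ to every transition $i\to j$. For all $G$ outside a meagre set of measure zero, if the ergodic equation of the perturbed game is solvable, then the periods are exactly the divisors of one integer $d\le n$, the cyclicity of a strongly connected graph, and the dynamics on the periodic points is a cyclic shift of $d$ coordinates. Solvability is automatic under the hypergraph condition of Akian, Gaubert and Hochart. No convexity or smoothness is required. Without the solvability assumption, and again for generic $G$, the limit points of the normalized iterates have period at most $n$. Perturbations that depend only on the current state do not suffice: periods $2^{n-O(\sqrt n)}$ can survive all the small ones.
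\end{abstract}

\noindent{\bf Keywords.} Zero-sum games, ergodic equation, value iteration, periodic orbits, nonlinear Perron--Frobenius theory, generic properties.

\section{Introduction}

\paragraph{Motivation}
The Perron--Frobenius theorem makes three assertions about an irreducible nonnegative matrix of order $n$. A positive eigenvector exists. It is unique up to a factor. The normalized powers are asymptotically periodic, with a period $d\le n$ which is the cyclicity of the graph of the matrix, that is, the greatest common divisor of the lengths of its cycles.

In a zero-sum game, the matrix is replaced by a Shapley operator $T:\R^n\to\R^n$, whose iterates give the values in finite horizon. The eigenvector is replaced by a {\em bias} vector, which solves the ergodic equation. The first two assertions have counterparts for arbitrary Shapley operators. Akian, Gaubert and Hochart~\cite{AGH15,AGH20} found a hypergraph condition that characterizes the existence of a bias for all perturbations $g+T$ with $g\in\R^n$. Under this condition, the bias is generically unique~\cite{AGH18,Hoc19}.

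The third assertion fails. When a bias exists, the iterates are still asymptotically periodic, but the optimal bound on the period is $\binom{n}{\lfloor n/2\rfloor}$, by a theorem of Lemmens and Scheutzow~\cite{LS05}. The hypergraph condition does not improve this bound. The perturbative viewpoint of~\cite{AGH15} suggests a different question: are long periods a stable feature of two-player games, or do they rest on coincidences among the payments?

\paragraph{Main result}
We add to the game a payment $G_{ij}$, due whenever the state moves from $i$ to $j$. The actions and the transition probabilities are unchanged. Theorem~\ref{thm:main} shows that, for every Shapley operator and for generic $G$, the first assertion of the Perron--Frobenius theorem implies the other two. More precisely, assume that the perturbed game has a bias. Then the transitions whose payments influence the mean payoff form a strongly connected graph, the periods are exactly the divisors of its cyclicity $d\le n$, and the dynamics on the periodic points is isometric to a cyclic shift on a subset of $\R^d$. The exceptional matrices $G$ form a set that is both meagre and of measure zero. These conclusions, together with the existence of a bias, hold for generic $G$ if, and only if, the hypergraph condition is satisfied (Corollary~\ref{cor:hyper}).

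We derive two results that need no ergodicity assumption. For every Shapley operator and generic $G$, the limit points of the normalized iterates have period at most $n$ (Theorem~\ref{thm:cone}). For perfect information games with finite action spaces, and payments outside finitely many hyperplanes, the asymptotic period of value iteration divides that of the Markov chain induced by optimal policies (Theorem~\ref{thm:finite}).

The dependence of $G_{ij}$ on the arrival state cannot be dropped. Theorem~\ref{thm:example} gives a deterministic game, satisfying the hypergraph condition, in which a period $2^{n-O(\sqrt n)}$ persists under all small perturbations $g+T$.

\paragraph{Related results}
Cyclicity theorems are known for Markov decision processes~\cite{SF77}, and more generally for convex Shapley operators~\cite{AG03}, which correspond to one-player problems. The periods are also strongly restricted for real analytic maps~\cite{Lin24}. For two-player games, the genericity results of~\cite{AGH18,Hoc19,LS24} concern the bias and the policies that it induces. They do not control periodic orbits far from the bias. Our proof uses a time-periodic version of the local dominions by which uniqueness of the bias is characterized in~\cite{AGH20}. Its main step is to show that, for generic $G$, all minimal periodic dominions with the same growth rate use the same transitions.

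Section~\ref{sec:prelim} collects the known results that we use. The main theorem is stated and proved in Section~\ref{sec:main}. Section~\ref{sec:nonergodic} deals with games that need not be ergodic. Section~\ref{sec:compare} contains a comparison with earlier results and the example.

\section{Preliminaries on Shapley operators}
\label{sec:prelim}

\subsection{Shapley operators and their perturbations}

Let $S=\{1,\dots,n\}$. We write $e_I$ for the indicator vector of $I\subset S$, and set $e=e_S$ and $e_i=e_{\{i\}}$. Let $\tp(x)=\max_i x_i$, so that Hilbert's seminorm is $\Hnorm{x}=\tp(x)+\tp(-x)$. A {\em Shapley operator} is an order preserving map $T:\R^n\to\R^n$ such that $T(x+\alpha e)=T(x)+\alpha e$ for all $\alpha\in\R$. It satisfies
\[
\tp(T(x)-T(y))\le \tp(x-y),
\]
so it is nonexpansive for $\|\cdot\|_\infty$ and for $\Hnorm{\cdot}$. The basic example is the operator
\begin{equation}\label{eq:game}
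T_i(x)=\inf_{a\in A_i}\sup_{b\in B_i}\big(r_i^{ab}+P_i^{ab}x\big)
\end{equation}
of a game with payments $r_i^{ab}$ and transition probabilities $P_i^{ab}$, seen as row vectors. Then $T^k(x)$ is the value of the game in horizon $k$ with terminal payment $x$.

For a matrix $G\in\R^{n\times n}$ with rows $G_1,\dots,G_n$, we define a Shapley operator $T^G$ by
\[
T^G_i(x)=T_i(x+G_i).
\]
In~\eqref{eq:game}, this adds to $r_i^{ab}$ the expectation of $G_{ij}$, where $j$ is the next state. If $G_{ij}=g_i$ for all $i,j$, then $T^G=g+T$. The vector $T^G(x)$ is nondecreasing in $G$, and it is $1$-Lipschitz in $G$ for the sup-norms. We denote by $U_{ij}$ the elementary matrices, and we set $U_A=\sum_{(i,j)\in A}U_{ij}$ and $A^c=(S\times S)\setminus A$ for $A\subset S\times S$.

\begin{definition}
A subset of $\R^{n\times n}$ is {\em thin} if it is covered by countably many nowhere dense Borel sets $B$, for each of which there is a pair $(i,j)$ such that $B$ meets every line of direction $U_{ij}$ in a countable set. A property holds for {\em generic} $G$ if it holds outside a thin set.
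\end{definition}

A thin set is meagre. By Fubini's theorem, it has Lebesgue measure zero, and it has probability zero whenever the entries of $G$ are independent with atomless laws.

\subsection{The ergodic equation and periodic orbits}

The {\em ergodic equation} is
\begin{equation}\label{eq:ergodic}
T(u)=\lambda e+u,\qquad \lambda\in\R,\quad u\in\R^n.
\end{equation}
Its solutions $u$ are the bias vectors. The limits
\[
\uchi(T)=\lim_{k\to\infty}\frac1k\max_i T_i^k(0),\qquad
\lchi(T)=\lim_{k\to\infty}\frac1k\min_i T_i^k(0)
\]
exist by subadditivity, and both equal $\lambda$ when~\eqref{eq:ergodic} holds. The functions $G\mapsto\uchi(T^G)$ and $G\mapsto\lchi(T^G)$ are nondecreasing and $1$-Lipschitz. The {\em support} of a vector of $[-\infty,\infty)^n$ is the set of indices of its finite entries. We use the following standard facts; see~\cite{LN12} for an account.

\begin{theorem}\label{thm:known}
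Let $T$ be a Shapley operator on $\R^n$.
\begin{enumerate}
\item\label{k:ext} {\rm\cite{BNS03}} It extends continuously to an order preserving, additively homogeneous self-map of $[-\infty,\infty)^n$, still denoted by $T$.
\item\label{k:cw} {\rm\cite{Nus86,GG04}} We have
\[
\uchi(T)=\inf\{\mu\mid \exists v\in\R^n,\ T(v)\le\mu e+v\},\qquad
\lchi(T)=\sup\{\mu\mid \exists v\in\R^n,\ T(v)\ge\mu e+v\}.
\]
Moreover, $T(w)=\uchi(T)e+w$ for some $w\in[-\infty,\infty)^n$ with nonempty support.
\item\label{k:bounded} {\rm\cite{Nus88,GG04}} The ergodic equation is solvable if, and only if, some orbit of $T$ in $\R^n$ is bounded for $\Hnorm{\cdot}$.
\item\label{k:per} {\rm\cite{LS05}} If $T$ has a fixed point in $\R^n$, then for every $x\in\R^n$ there is an integer $1\le p\le\binom{n}{\lfloor n/2\rfloor}$ such that $T^{kp}(x)$ converges as $k\to\infty$.
\end{enumerate}
\end{theorem}

\subsection{The hypergraph condition}

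In~\cite{AGH15}, two hypergraphs on $S$ are attached to $T$. The pair $(J,\{i\})$ is a hyperarc of $\mathcal H^{\pm}$ if $T_i(\alpha e_J)\to\pm\infty$ as $\alpha\to\pm\infty$. We say that $T$ satisfies the {\em hypergraph condition} if there are no nonempty disjoint sets $I,J\subset S$ such that $\mathcal H^+$ has no hyperarc from $S\setminus I$ to a state of $I$, and $\mathcal H^-$ has no hyperarc from $S\setminus J$ to a state of $J$. This is the form given in~\cite{AGH20} to the absence of nontrivial conjugate subsets.

\begin{theorem}[{\cite{AGH15}, \cite{Hoc19}, \cite[Th.~2.1]{AGH20}}]\label{thm:agh}
For a Shapley operator $T$, the following are equivalent:
\begin{enumerate}
\item $T$ satisfies the hypergraph condition;
\item all the slice spaces $\{x\mid \alpha e+x\le T(x)\le\beta e+x\}$ are bounded for $\Hnorm{\cdot}$;
\item the ergodic equation is solvable for every Shapley operator $T'$ such that $T'-T$ is bounded;
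\item $\lchi(g+T)=\uchi(g+T)$ for all $g\in\R^n$.
\end{enumerate}
\end{theorem}

\section{Generic cyclicity of Shapley operators}
\label{sec:main}

\subsection{The critical graph and the main theorem}

\begin{definition}
A pair $(i,j)$ is a {\em critical arc} of $T^G$ if $\uchi(T^{G-sU_{ij}})<\uchi(T^G)$ for all $s>0$. The {\em critical graph} consists of the critical arcs and their endpoints.
\end{definition}

\begin{theorem}\label{thm:main}
Let $T$ be a Shapley operator on $\R^n$. The following holds for generic $G$. Assume that the ergodic equation of $T^G$ has a solution $(\lambda,u)$, and let $F=T^G-\lambda e$. Then the critical graph of $T^G$ is nonempty and strongly connected. Its cyclicity $d\le n$ has the following properties.
\begin{enumerate}
\item\label{m:conv} For every $x\in\R^n$, the sequence $F^{kd}(x)$ converges as $k\to\infty$.
\item\label{m:iso} For every node $o$ of the critical graph, the map
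\[
\xi(x)=\big(x_o,F_o(x),\dots,F_o^{d-1}(x)\big)
\]
is a sup-norm isometry from the set of periodic points of $F$ into $\R^d$. It conjugates $F$ to the cyclic shift, and its image contains a neighborhood of the constant vectors.
\item\label{m:per} The minimal periods of the periodic points of $F$ are exactly the divisors of $d$, and the bias is unique up to an additive constant.
\end{enumerate}
\end{theorem}

The bound $d\le n$ is attained, for all $G$, when $T$ permutes the coordinates cyclically.

\begin{corollary}\label{cor:hyper}
A Shapley operator $T$ satisfies the hypergraph condition if, and only if, for generic $G$, the ergodic equation of $T^G$ is solvable and the conclusions of Theorem~\ref{thm:main} hold.
\end{corollary}

\begin{proof}
Since $T^G-T$ is bounded, the ``only if'' part follows from Theorems~\ref{thm:agh} and~\ref{thm:main}. Conversely, the closed set $\{G\mid\lchi(T^G)=\uchi(T^G)\}$ is then dense, so it contains every matrix. Taking matrices with constant rows gives assertion~(iv) of Theorem~\ref{thm:agh}.
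\end{proof}

The rest of the section proves Theorem~\ref{thm:main}.

\subsection{Coincidences between monotone functions}

For a nondecreasing function $\varphi:\R^{n\times n}\to\R$ and a given matrix $G$, let
\[
E(\varphi)=\{(i,j)\mid \varphi(G-sU_{ij})<\varphi(G)\text{ for all }s>0\}.
\]
The next lemma is the only source of genericity in the paper.

\begin{lemma}\label{lem:regular}
Let $\Fcal$ be a countable family of continuous nondecreasing functions on $\R^{n\times n}$, stable under translations of the argument by rational matrices. For generic $G$, the following holds for all $\varphi,\psi\in\Fcal$:
\begin{enumerate}
\item\label{r:up} $(i,j)\in E(\varphi)$ if, and only if, $\varphi(G+sU_{ij})>\varphi(G)$ for all $s>0$;
\item\label{r:same} if $\varphi(G)=\psi(G)$, then $E(\varphi)=E(\psi)$;
\item\label{r:flat} $\varphi(G\pm sU_{E(\varphi)^c})=\varphi(G)$ for all small $s>0$.
\end{enumerate}
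\end{lemma}

\begin{proof}
Consider a closed set $Z=\{\varphi=\psi\}$ with $\varphi,\psi\in\Fcal$, a direction $V=\pm U_{ij}$, and an integer $m\ge1$. The set
\[
\{G\in Z\mid G+sV\notin Z\text{ for all }0<s\le1/m\}
\]
is Borel, being the difference of $Z$ and an $F_\sigma$ set. It lies in the boundary of $Z$, so it is nowhere dense. Its points on a line of direction $V$ are $1/m$-separated. The union of all these sets is therefore thin. Let $G$ be outside this union. Then
\begin{equation}\label{eq:accum}
G\in Z\quad\Longrightarrow\quad G+sV\in Z\ \text{ for arbitrarily small }s>0,
\end{equation}
for all such $Z$ and $V$.

(\ref{r:up}) Suppose that $\varphi(G+qV)=\varphi(G)$ for some $q>0$. By monotonicity we may take $q$ rational. Apply~\eqref{eq:accum} to $Z=\{\varphi(\cdot+qV)=\varphi\}$ and the direction $-V$. For some $0<s<q$, the function $\varphi$ is then constant on the segment from $G-sV$ to $G+(q-s)V$. Hence $\varphi(G-sV)=\varphi(G)$. The two choices $V=\pm U_{ij}$ give the two implications.

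(\ref{r:same}) Let $(i,j)\notin E(\varphi)$. By~\eqref{eq:accum}, there is a small $s>0$ with
$\psi(G-sU_{ij})=\varphi(G-sU_{ij})=\varphi(G)=\psi(G)$.
Hence $(i,j)\notin E(\psi)$. The converse follows by symmetry.

(\ref{r:flat}) Suppose that $A\subset E(\varphi)^c$ and that $\varphi(G-qU_A)=\varphi(G)$ for some rational $q>0$. Let $(i,j)\in E(\varphi)^c\setminus A$. By~\eqref{eq:accum} with $Z=\{\varphi(\cdot-qU_A)=\varphi\}$, there is a small $s>0$ such that
\[
\varphi(G-sU_{ij}-qU_A)=\varphi(G-sU_{ij})=\varphi(G).
\]
By monotonicity, $A\cup\{(i,j)\}$ has the property assumed for $A$. Induction from $A=\emptyset$ gives the claim with the minus sign. In view of~(\ref{r:up}), the same argument applies to the plus sign.
\end{proof}

We say that $G$ is {\em regular} for a countable family of continuous nondecreasing functions if (\ref{r:up})--(\ref{r:flat}) hold for these functions and all their rational translates.

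\subsection{Periodic dominions}

Let $p\ge1$ and $\Z_p=\Z/p\Z$. A {\em site} is a pair $v=(t,i)\in\Z_p\times S$. A $p$-periodic sequence $y=(y^t)$ of vectors of $\R^n$ is regarded as a function on sites, with $y_v=y_i^t$.

A {\em pattern} $(H,N)$ consists of a nonempty set $H$ of sites and, for each $v=(t,i)\in H$, a nonempty set $N_v\subset S$ such that $(t-1,j)\in H$ for all $j\in N_v$. We view it as a graph on $H$, with arcs $(t,i)\to(t-1,j)$ for $j\in N_v$. The corresponding pairs $(i,j)$ form the {\em shadow} of the pattern.

Given a pattern, choose rational numbers $q_{vj}$ for $v\in H$ and $j\notin N_v$, and let $j_v=\min N_v$. We define a Shapley operator $\Phi^G$ on $\R^H$ as follows: for $v=(t,i)$,
\begin{equation}\label{eq:test}
\Phi^G_v(w)=T_i(z),\qquad
z_j=\begin{cases} w_{(t-1,j)}+G_{ij}& \text{if } j\in N_v,\\ z_{j_v}+q_{vj}&\text{if } j\notin N_v.\end{cases}
\end{equation}
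We call $G\mapsto\uchi(\Phi^G)$ a {\em test function} of $T$. It is continuous and nondecreasing, and it depends only on the entries of $G$ indexed by the shadow. There are countably many test functions. One of them is $\varphi_0(G)=\uchi(T^G)$, obtained with $p=1$, all sites, and $N_v=S$.

\begin{definition}
Let $y$ be a $p$-periodic sequence and let $c\in\R$. A pattern $(H,N)$ is a {\em dominion of $T^G$ at $y$ with rate $c$} if, for some $\varepsilon>0$,
\begin{equation}\label{eq:dominion}
T_i^G\big(y^{t-1}-\varepsilon e_{S\setminus N_v}\big)=T_i^G(y^{t-1})=c+y_i^t
\qquad\text{for all }v=(t,i)\in H.
\end{equation}
It is {\em minimal} if no proper subgraph is a dominion at $y$ with rate $c$.
\end{definition}

By additive homogeneity, \eqref{eq:dominion} cannot hold with $N_v=\emptyset$. Every dominion contains a minimal one. Dominions arise when two orbits are compared.

\begin{lemma}\label{lem:compare}
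Let $\theta\in\R^n$, and let $x,y$ be $p$-periodic orbits of $T^G-\theta$. Let $H$ be the set of sites at which $x-y$ is maximal, and assume that $\theta_i=c$ for all $(t,i)\in H$. Then $H$, with $N_{(t,i)}=\{j\mid (t-1,j)\in H\}$, is a dominion of $T^G$ at $y$ with rate $c$.
\end{lemma}

\begin{proof}
Let $M$ be the maximum and let $v=(t,i)\in H$. For small $\varepsilon>0$, we have
\[
x^{t-1}-Me\le y^{t-1}-\varepsilon e_{S\setminus N_v}\le y^{t-1}.
\]
The map $T_i^G$ takes the value $c+y_i^t$ at both ends of this chain.
\end{proof}

The flatness in~\eqref{eq:dominion} allows us to pass from a continuum of possible orbits to the countable family of test functions.

\begin{lemma}\label{lem:test}
Let $(H,N)$ be a dominion of $T^G$ at $y$ with rate $c$. Choose rational numbers such that
\begin{equation}\label{eq:offset}
y_j^{t-1}+G_{ij}-\varepsilon<y_{j_v}^{t-1}+G_{ij_v}+q_{vj}<y_j^{t-1}+G_{ij}
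\end{equation}
for all $v=(t,i)\in H$ and $j\notin N_v$. Then the resulting test function $\varphi$ satisfies $\varphi(G)=c$, and $E(\varphi)$ is contained in the shadow of $(H,N)$.
\end{lemma}

\begin{proof}
For $w=y|_H$, the vector $z$ of~\eqref{eq:test} lies between $y^{t-1}+G_i-\varepsilon e_{S\setminus N_v}$ and $y^{t-1}+G_i$. By~\eqref{eq:dominion}, $\Phi^G(y|_H)=ce+y|_H$, so $\varphi(G)=c$. The last assertion holds because $\varphi$ does not depend on the entries outside the shadow.
\end{proof}

\subsection{Minimal dominions}

Until the end of the section, $G$ is regular for the test functions of $T$, and $T^G(u)=\lambda e+u$. All dominions are dominions of $T^G$ with rate $\lambda$. Let $E=E(\varphi_0)$ be the set of critical arcs, let $C$ be the set of their endpoints, and let $E_i=\{j\mid(i,j)\in E\}$. Since $\varphi_0(G)=\lambda$, Lemma~\ref{lem:regular}(\ref{r:same}) shows that the test function of Lemma~\ref{lem:test} satisfies $E(\varphi)=E$. In particular,
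\begin{equation}\label{eq:shadow}
\text{the shadow of every dominion contains $E$.}
\end{equation}

\begin{lemma}\label{lem:minimal}
Every minimal dominion is strongly connected, and its shadow is $E$. The critical graph is nonempty and strongly connected.
\end{lemma}

\begin{proof}
Let $(H,N)$ be a minimal dominion at $y$. A strongly connected component with no outgoing arc is again a dominion, so $(H,N)$ is strongly connected.

Take $\Phi$ and $\varphi$ as in Lemma~\ref{lem:test}. By Lemma~\ref{lem:regular}(\ref{r:flat}), $\varphi(G')=\lambda$ for $G'=G-sU_{E^c}$ and some $s>0$. By Theorem~\ref{thm:known}(\ref{k:cw}), there is $w\in[-\infty,\infty)^H$, with nonempty support, such that $\Phi^{G'}(w)=\lambda e+w$. Adding a constant to $w$, we may assume that $w\le y|_H$ and that $H'=\{v\in H\mid w_v=y_v\}$ is nonempty. For $v=(t,i)\in H'$, set
\[
N'_v=\{j\in N_v\cap E_i\mid (t-1,j)\in H'\}.
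\]
Let $w'=\max(w,y|_H-e)$, and let $z$ be the vector in~\eqref{eq:test} that defines $\Phi^{G'}_v(w')$. Then $z\le y^{t-1}+G_i$. The inequality is strict at every $j\notin N'_v$. Indeed, for $j\in N_v\setminus N'_v$ we have either $G'_{ij}<G_{ij}$ or $w'_{(t-1,j)}<y_j^{t-1}$, and for $j\notin N_v$ strictness follows from~\eqref{eq:offset}. Hence, for small $\delta>0$,
\[
\lambda+y_v=\Phi_v^{G'}(w)\le\Phi_v^{G'}(w')\le T_i^G\big(y^{t-1}-\delta e_{S\setminus N'_v}\big)\le T_i^G(y^{t-1})=\lambda+y_v.
\]
Thus $(H',N')$ is a dominion at $y$. By minimality it equals $(H,N)$, so the shadow is contained in $E$. By~\eqref{eq:shadow}, the shadow equals $E$.

The pattern with all sites and $N_v=S$ is a dominion at the constant sequence $u$, so minimal dominions exist. The critical graph is the image of any of them under the projection $(t,i)\mapsto i$.
\end{proof}

Let $d\le |C|$ be the cyclicity of the critical graph. By the classical decomposition of a strongly connected graph, there is a map $\kappa:C\to\Z_d$ with $\kappa(j)=\kappa(i)+1$ for all $(i,j)\in E$. Moreover, for all $i,j\in C$, there are walks from $i$ to $j$ of every large enough length congruent to $\kappa(j)-\kappa(i)$ modulo $d$. When $d$ divides $p$, we call {\em lanes} the sets
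\[
L_a=\{(t,i)\in\Z_p\times C\mid t+\kappa(i)\equiv a \bmod d\},\qquad a\in\Z_d.
\]
With $N_{(t,i)}=E_i$, each lane is a pattern. It is strongly connected, by the property of walks just recalled.

\begin{lemma}\label{lem:lane}
Assume that $d$ divides $p$ and that $y$ is $d$-periodic. Then every minimal dominion at $y$ in $\Z_p\times S$ is a lane, with $N_{(t,i)}=E_i$.
\end{lemma}

\begin{proof}
Let $(H,N)$ be such a dominion. By Lemma~\ref{lem:minimal}, the class of $t+\kappa(i)$ modulo $d$ is constant on $H$, so $H$ lies in a lane $L$. Also, $H$ projects onto $C$.

Choose, for every $i\in C$, a site $v(i)\in H$ with state $i$. Define a pattern on $L$ by $N^*_{(t,i)}=N_{v(i)}\subset E_i$. All the sites of $L$ with state $i$ have the same time modulo $d$. Since $y$ is $d$-periodic, condition~\eqref{eq:dominion} at $v(i)$ gives the same condition at each of them. So $(L,N^*)$ is a dominion, and~\eqref{eq:shadow} forces $N_{v(i)}=E_i$ for all $i\in C$.

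The sites $v(i)$ were arbitrary, so $N_{(t,i)}=E_i$ throughout $H$. Hence $H$ is closed under the arcs of the lane. As the lane is strongly connected, $H=L$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

By Lemma~\ref{lem:regular}, a generic matrix $G$ is regular for the test functions of $T$, so the previous subsection applies.

\smallskip\noindent{\em Step 1: every periodic orbit is $d$-periodic.}
Let $x$ be a $p$-periodic orbit of $F$. We may assume that $d$ divides $p$. Let $\mathcal Y$ be the set of $d$-periodic sequences $z$ such that
\[
z^t\le x^t\quad\text{and}\quad z^t\le F(z^{t-1})\qquad\text{for all }t.
\]
It contains the constant sequence $u-\alpha e$ for large $\alpha$. By monotonicity, the supremum $y$ of $\mathcal Y$ belongs to $\mathcal Y$, and so does the sequence $(F(y^{t-1}))_t$. Therefore $y$ is an orbit of $F$.

Suppose that $y\ne x$, so that the maximum $M$ of $x-y$ is positive. By Lemmas~\ref{lem:compare} and~\ref{lem:lane}, $x-y=M$ on a lane $L$ which is a dominion at $y$. Let $\varepsilon$ be as in~\eqref{eq:dominion} for this lane, and let $z$ be obtained from $y$ by adding $\delta=\min(\varepsilon,M)$ on $L$. Then $z$ is $d$-periodic and $z\le x$. For $(t,i)\in L$,
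\[
F_i(z^{t-1})\ge\delta+F_i\big(y^{t-1}-\delta e_{S\setminus E_i}\big)=z_i^t.
\]
At the other sites, $F_i(z^{t-1})\ge F_i(y^{t-1})=z_i^t$. Thus $z\in\mathcal Y$, which contradicts the definition of $y$. Hence $x=y$.

Now let $x\in\R^n$. By Theorem~\ref{thm:known}(\ref{k:per}), some sequence $F^{kp}(x)$ converges to a periodic point $x^*$, and we have just shown that $F^d(x^*)=x^*$. The sequence $\|F^{kd}(x)-x^*\|_\infty$ is nonincreasing and has a subsequence tending to zero. This proves~(\ref{m:conv}).

\smallskip\noindent{\em Step 2: $\xi$ is an isometry.}
Let $x,y$ be periodic orbits. Both are $d$-periodic. The sequence $\tp(x^t-y^t)$ is nonincreasing and periodic, so it equals a constant $M$. By Lemmas~\ref{lem:compare} and~\ref{lem:lane}, $x-y=M$ on a lane, and every lane contains a site $(t,o)$. Therefore
\[
\tp\big(\xi(x^0)-\xi(y^0)\big)=\tp(x^0-y^0).
\]
Exchanging $x$ and $y$, we see that $\xi$ is an isometry. By Step~1, it conjugates $F$ to the cyclic shift.

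\smallskip\noindent{\em Step 3: the image of $\xi$.}
We claim that, for some $\varepsilon>0$,
\begin{equation}\label{eq:twosided}
F_i\big(u\pm\varepsilon e_{S\setminus E_i}\big)=u_i\qquad\text{for all }i\in C.
\end{equation}
With the minus sign, this follows from Lemma~\ref{lem:lane} at the constant sequence $u$.

For the plus sign, use Lemma~\ref{lem:regular}(\ref{r:flat}) to choose a rational $q>0$ such that $\psi=\varphi_0(\cdot+qU_{E^c})$ satisfies $\psi(G)=\lambda$. Then $E(\psi)=E$. Let $G'=G+qU_{E^c}$, so that $T^{G'}(u)\ge\lambda e+u$. Suppose that $F_i(u+qe_{S\setminus E_i})=u_i+\delta$ with $i\in C$ and $\delta>0$. For $j\in E_i$, we then still have $T^{G'-\delta U_{ij}}(u)\ge\lambda e+u$. This gives $\psi(G-\delta U_{ij})\ge\lambda$, contrary to $(i,j)\in E(\psi)$. The claim follows.

Normalize $\kappa$ by $\kappa(o)=0$, and let $a\in\R^{\Z_d}$ with $\|a\|_\infty\le\varepsilon/2$. Set $x_i=u_i+a_{\kappa(i)}$ for $i\in C$, and $x_i=u_i$ otherwise. The orbit of $x$ stays within $\varepsilon/2$ of $u$. Hence~\eqref{eq:twosided} and induction give
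\[
F_i^t(x)=u_i+a_{\kappa(i)+t}\qquad\text{for all }i\in C,\ t\ge0.
\]
The periodic point $\lim_kF^{kd}(x)$ is therefore mapped by $\xi$ to $(u_o+a_t)_{t\in\Z_d}$. Since $\xi$ commutes with the addition of constants, this completes the proof of~(\ref{m:iso}).

Finally, the cyclic shift of $\R^d$ has points of every minimal period dividing $d$ arbitrarily close to the constant vectors, and its fixed points are the constant vectors. So~(\ref{m:per}) follows from~(\ref{m:iso}). \qed

\section{Games without ergodicity condition}
\label{sec:nonergodic}

\subsection{Normalized iterates of an arbitrary operator}

When there is no bias, the orbits are unbounded in Hilbert's seminorm. We then consider the normalized map
\[
\Gamma(y)=T^G(y)-\tp(T^G(y))\,e,
\]
with values in the compact space $[-\infty,0]^n$. By Theorem~\ref{thm:known}(\ref{k:ext}), it is defined and continuous at every $y\in[-\infty,\infty)^n$ such that $T^G(y)$ has nonempty support.

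\begin{theorem}\label{thm:cone}
Let $T$ be a Shapley operator on $\R^n$. For generic $G$, there are a nonempty set $J\subset S$ and an integer $1\le d\le|J|$ with the following property. For every $x\in\R^n$, all the limit points of $\Gamma^k(x)$ have support $J$ and are fixed by $\Gamma^d$. If $d=1$, then $\Gamma^k(x)$ converges to a limit that does not depend on $x$.
\end{theorem}

Through the exponential, this is a statement about the power method for the maps
$x\mapsto\big(f_i(a_{i1}x_1,\dots,a_{in}x_n)\big)_{i}$.
Here $f$ is any order preserving self-map of the open orthant that is homogeneous of degree one, and the weights $a_{ij}>0$ are generic. When $d>1$, the theorem does not assert that the limit points form a single orbit.

\begin{proof}
Identify $\R^J$ with the set of vectors with support $J$. Call a nonempty set $J$ {\em admissible} if $T$ maps $\R^J$ into itself. This property is the same for $T$ and for $T^G$, and the restriction $T_J$ is then a Shapley operator. Let $G$ be regular for the test functions of all the operators $T_J$ and for the functions $\lchi(T_J^G)$, each seen as a function of the whole matrix $G$. Set $F=T^G-\uchi(T^G)e$.

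\smallskip\noindent{\em Step 1: the set $J$ and two barriers.}
Let $J$ be the union of the supports of all $z\in[-\infty,\infty)^n$ such that $z\le F(z)$. It is nonempty by Theorem~\ref{thm:known}(\ref{k:cw}). A finite maximum of such vectors gives one, denoted by $z$, with support $J$. The vector $F(z)$ satisfies the same inequality, so it also has support $J$. Hence $J$ is admissible. Moreover,
\[
0\le\lchi(F_J)\le\uchi(F_J)\le\uchi(F)=0.
\]
The three functions $\lchi(T_J^{\,\cdot})$, $\uchi(T_J^{\,\cdot})$ and $\uchi(T^{\,\cdot})$ thus agree at $G$, so they have the same set $E$. This set is nonempty by Lemma~\ref{lem:regular}(\ref{r:flat}), because adding $s$ to all entries of $G$ adds $s$ to these functions.

Pick $(o,j)\in E$, and note that $o\in J$. By Lemma~\ref{lem:regular}(\ref{r:up}) and monotonicity, lowering or raising the whole row $o$ gives
$\uchi(F-e_o)<0<\lchi(F_J+e_o)$.
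By Theorem~\ref{thm:known}(\ref{k:cw}), there are $v\in\R^n$, $w\in\R^J$ and $\varepsilon>0$ such that
\begin{equation}\label{eq:barriers}
F_i(v)\le v_i\quad(i\in S\setminus\{o\}),\qquad F_i(w)\ge w_i+\varepsilon\quad(i\in J\setminus\{o\}).
\end{equation}

\smallskip\noindent{\em Step 2: the states of $J$ stay near the top.}
Let $x^k=F^k(x)$ and $\Delta=\|x^1-x^0\|_\infty$, so that $\|x^{k+1}-x^k\|_\infty\le\Delta$ for all $k$. Set
\[
a_k=\tp(x^k-v),\qquad b_k=\min_{i\in J}(x_i^k-z_i),\qquad c_k=\min_{i\in J}(x_i^k-w_i).
\]
The sequence $b_k$ is nondecreasing, and $|b_k-c_k|\le K$, where $K=\max_{i\in J}|z_i-w_i|$. We claim that $D_k=a_k-b_k$ is bounded above.

Since $\uchi(F)=0$, we can fix $l\ge1$ with $\tp(F^l(v)-v)<l\varepsilon-2K$. If the claim fails, there is an index $k>l$ such that $D_k$ exceeds all earlier terms and $D_k>l\Delta+K+w_o-v_o$. Then $a_k>a_{k-1}$. By~\eqref{eq:barriers}, we have $x_i^k-v_i\le a_{k-1}$ for $i\ne o$, so $a_k=x_o^k-v_o$. For $k-l<m\le k$, it follows that
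\[
x_o^m-w_o\ge a_k+v_o-l\Delta-w_o>b_k+K\ge c_m.
\]
The minimum defining $c_m$ is thus attained at a state other than $o$, and~\eqref{eq:barriers} gives $c_m\ge c_{m-1}+\varepsilon$. Consequently,
\[
b_k-b_{k-l}\ge l\varepsilon-2K>\tp(F^l(v)-v)\ge a_k-a_{k-l}.
\]
This means that $D_k<D_{k-l}$, a contradiction.

\smallskip\noindent{\em Step 3: the limit points.}
The vectors $y^k=x^k-b_ke$ are bounded above, and they satisfy $y^k\ge z$ and $y^{k+1}\le F(y^k)$. By monotonicity and continuity, $\bar y=\limsup_k y^k$ satisfies $\bar y\le F(\bar y)$. By the definition of $J$, it follows that $y_i^k\to-\infty$ for $i\notin J$.

The set $\omega$ of limit points of $\Gamma^k(x)=y^k-\tp(y^k)e$ is therefore a compact subset of $\R^J$, and $\Gamma(\omega)=\omega$ by continuity. So $F_J$ has an orbit that is bounded for $\Hnorm{\cdot}$. By Theorem~\ref{thm:known}(\ref{k:bounded}), its ergodic equation is solvable, with constant $\uchi(F_J)=0$. As $G$ is regular for the test functions of $T_J$, the conclusions of Theorem~\ref{thm:main} hold for $F_J$, with some $d\le|J|$.

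The continuous functions $y\mapsto\Hnorm{F_J^{k+d}(y)-F_J^k(y)}$ decrease to zero as $k\to\infty$. By Dini's theorem, they do so uniformly on $\omega$. Since $\Gamma^k(\omega)=\omega$ for all $k$, we get $\Hnorm{F_J^d(y)-y}=0$ on $\omega$, that is, $\Gamma^d(y)=y$. If $d=1$, then $\omega$ consists of the unique bias of $F_J$ whose largest entry is $0$.
\end{proof}

\subsection{Games with finite action spaces}

When the action spaces in~\eqref{eq:game} are finite, all the coordinates can be described. A pair $\pi$ of policies, that is, of pure stationary strategies, induces a stochastic matrix $P$ and a payment vector $r^\pi$. Its mean payoff is $\chi^\pi=P^*r^\pi$, where $P^*$ is the Ces\`aro limit of the powers of $P$. Let $d(\pi)$ be the least common multiple of the periods of the recurrent classes of $P$.

The mean payoff vector $\chi=\lim_kT^k(0)/k$ exists and is the min-max of the vectors $\chi^\pi$. Both players have optimal policies, and $\chi^\pi=\chi$ for every optimal pair~\cite{LL69}. By a theorem of Kohlberg~\cite{Koh80}, there is $u\in\R^n$ such that
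\begin{equation}\label{eq:halfline}
T(u+s\chi)=u+(s+1)\chi\qquad\text{for all }s\ge0.
\end{equation}

\begin{theorem}\label{thm:finite}
Fix finite action spaces and transition probabilities in~\eqref{eq:game}. For all payments $r$ outside a finite union of hyperplanes, the sequence $T^{kd(\pi)}(x)-kd(\pi)\chi$ converges for every optimal pair $\pi$ of policies and every $x\in\R^n$.
\end{theorem}

The integer $d(\pi)$ is the order of a permutation of $n$ letters. By Landau's theorem, it is at most $\exp((1+o(1))\sqrt{n\log n})$.

\begin{proof}
{\em Step 1: reduction.}
By~\eqref{eq:halfline}, $\min_a\max_bP_i^{ab}\chi=\chi_i$. Keep the actions $a$ attaining this minimum and, for each of them, the replies $b$ with $P_i^{ab}\chi=\chi_i$. Let $R$ be the Shapley operator of the resulting subgame, and let $F=R-\chi$. Then $F(y+s\chi)=F(y)+s\chi$ for all $y$ and $s$. For $y$ in a bounded set and $s$ large, $T(y+s\chi)=R(y)+s\chi$. Hence $F(u)=u$. By~\eqref{eq:halfline}, the sequence $T^k(x)-k\chi$ is bounded, so it is eventually an orbit of $F$.

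Call $r$ {\em good} if, for every $\pi$ with $\chi^\pi=\chi$, all the periodic points of $F$ are fixed by $F^{d(\pi)}$. By Theorem~\ref{thm:known}(\ref{k:per}), the conclusion holds for good $r$. The periods are bounded in terms of $n$, the vector $\chi$ is piecewise linear in $r$, and there are finitely many subgames. So goodness is expressed by a first order formula in linear inequalities. By Fourier--Motzkin elimination, the bad payments form a finite union of relatively open polyhedra. It is thus enough to show that the good payments are dense.

Fix any payments and perturb them by $G$. Let $G$ be regular for the following functions:
\begin{itemize}
\item the test functions of all subgames, and of their restrictions to sets of states that cannot be left;
\item the affine functions $G\mapsto Q\chi^\pi(G)$, where $\pi$ is a pair of policies and $Q$ is either a row $P_i^{ab}$ or a Dirac mass.
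\end{itemize}
There are arbitrarily small regular matrices, so it suffices to show that the perturbed payments are good. From now on, $\chi$, $R$ and $F$ refer to the perturbed game. Let $\pi$ satisfy $\chi^\pi=\chi$, and let $P$ be its matrix. The coefficient of $G_{lj}$ in $Q\chi^\pi(G)$ is $(QP^*)_lP_{lj}$, so
\begin{equation}\label{eq:Epi}
E(Q\chi^\pi)=\{(l,j)\mid (QP^*)_lP_{lj}>0\}.
\end{equation}
Let $x$ be a periodic orbit of $F$, and let $d=d(\pi)$.

\smallskip\noindent{\em Step 2: closed levels.}
Call a nonempty level $S_c=\{i\mid\chi_i=c\}$ {\em closed} if every row $P_i^{ab}$ with $i\in S_c$ and $P_i^{ab}\chi=c$ is concentrated on $S_c$. Then $R$ restricts to a Shapley operator on $\R^{S_c}$. The restriction of $x$ shows, by Theorem~\ref{thm:known}(\ref{k:bounded}), that its ergodic equation is solvable with constant $c$.

Since $P\chi=\chi$, the set $S_c$ is closed for $P$, so it contains a recurrent class. Take for $Q$ the Dirac mass at a state of this class. By Lemma~\ref{lem:regular}(\ref{r:same}) and~\eqref{eq:Epi}, the critical graph of the restriction of $R$ is the graph of this class, whose cyclicity divides $d$. By the proof of Theorem~\ref{thm:main}, which applies to every regular matrix, $x$ is $d$-periodic on $S_c$.

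\smallskip\noindent{\em Step 3: the other levels.}
Suppose that $x$ is not $d$-periodic. The numbers $x_i^{t+d}-x_i^t$ sum to zero over a period, so their maximum is positive. By Step~2, it is not attained on a closed level.

For small $\delta>0$, compare $x$ with the orbit $(x^{t+d}+\delta\chi)_t$ of $F$. The maximum of the difference is attained only within one level $S_c$, which is not closed. Lemmas~\ref{lem:compare} and~\ref{lem:test}, applied to the subgame with $\theta=\chi$, give a test function $\varphi$ with $\varphi(G)=c$ and $E(\varphi)\subset S_c\times S_c$.

As $S_c$ is not closed, some row $Q=P_i^{ab}$ satisfies $Q\chi^\pi=c$ and $Q_m>0$ for a state $m\notin S_c$. By Lemma~\ref{lem:regular}(\ref{r:same}) and~\eqref{eq:Epi}, $QP^*$ is concentrated on $S_c$. The same is then true of the $m$th row $P_m^*$. Hence $\chi_m=P^*_m\chi=c$, a contradiction.
\end{proof}

\section{Comparison with earlier results and example}
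\label{sec:compare}

\subsection{Convex and analytic operators}

For a convex Shapley operator with a bias, Akian and Gaubert~\cite{AG03} define a critical graph by means of subdifferentials, and show that all the periods divide its cyclicity. For real analytic sup-norm nonexpansive maps, Lins~\cite{Lin24} shows that the periods divide twice the order of a permutation of $n$ letters. These results need no perturbation, but they do not cover general two-player operators, which are neither convex nor smooth. Theorem~\ref{thm:main} covers all Shapley operators, at the price of a thin exceptional set. It gives no rate of convergence.

Oscillations can also be suppressed by averaging $T$ with the identity; see~\cite{AGNT23}. This is a way to compute a bias, but it changes the transition probabilities, and the iterates are no longer the finite horizon values of the game.

\subsection{Generic uniqueness of the bias}

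The uniqueness assertion of Theorem~\ref{thm:main} is a variant of known results. Under ergodicity conditions, the bias of $g+T$ is unique for $g$ outside finitely many hyperplanes when the game is finite with perfect information~\cite{AGH18}, and for $g$ in a residual set in general~\cite{Hoc19}. For deterministic games on ergodic graphs with generic arc weights, Loff and Skomra~\cite{LS24} show in addition that the bias induces a single pair of policies, with a single cycle. This describes the operator near the bias.

The next example shows that uniqueness of the bias does not imply short periods, and that the perturbations $g+T$ are too few for a cyclicity theorem.

\subsection{Example}

\begin{theorem}\label{thm:example}
Let $n\ge8$ and $m=n-2\lceil\sqrt n\,\rceil$. There is a deterministic game with $n$ states and finite action spaces whose operator $T$ satisfies the hypergraph condition and has the following property. For every $g$ with $\|g\|_\infty\le1/(32n)$, the ergodic constant of $g+T$ is $\lambda=\frac1n\sum_ig_i$, and $g+T-\lambda e$ has a periodic point of minimal period
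\[
n\binom{m}{\lfloor m/2\rfloor}=2^{\,n-O(\sqrt n)}.
\]
\end{theorem}

\begin{proof}
Identify $S$ with $\Z_n$, and let $\sigma$ be the shift $(\sigma x)_i=x_{i-1}$. About $2\sqrt n$ rotating coordinates will serve as a clock. Once in each revolution, a map with a long period will be applied to the other coordinates.

Let $q=\lceil\sqrt n\,\rceil$ and
\[
A=\{\min(1+kq,\,n-q)\mid 0\le k<q\},\qquad B=\{0,-1,\dots,-(q-1)\}.
\]
The set of differences $A-B$ is $\Z_n\setminus\{0\}$. In particular, $A$ and $B$ are disjoint. Set $z=e_A-e_B$.

Choose a set $D$ of $m\ge2$ states outside $A\cup B$, and enumerate cyclically its subsets $I_l$ of cardinality $\lfloor m/2\rfloor$. Define
\[
\beta_i(w)=\max_{l\,:\,i\in I_{l+1}}\ \min_{j\in I_l}w_j\quad(i\in D),\qquad \beta_i(w)=w_i\quad(i\notin D).
\]
Then $\beta(\alpha e_{I_l})=\alpha e_{I_{l+1}}$ for $\alpha\ge0$. This is the antichain construction of Gunawardena and Sparrow, which shows that the bound of Theorem~\ref{thm:known}(\ref{k:per}) is optimal; see~\cite{LS05}.

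Let $\Psi_0=\sigma\circ\beta$, and let $\Psi_t=\sigma$ for $t\in\Z_n\setminus\{0\}$. Let $\rho(w)=\max\big(w,(\tp(w)-\frac12)e\big)$, and set
\[
T(x)=\min_{s\in\Z_n}\Big(\sigma^{s+1}z+\Psi_s\big(\rho(x-\sigma^sz)\big)\Big).
\]
Each coordinate of $T$ is built from terms $x_j+\text{constant}$ by finitely many minima and maxima. So $T$ is the operator of a deterministic game with finite action spaces. Each term of the minimum has Hilbert seminorm at most $5/2$, and hence so has $T(x)$. All the slice spaces are therefore bounded, and the hypergraph condition holds by Theorem~\ref{thm:agh}.

We claim that
\begin{equation}\label{eq:clock}
T(\sigma^tz+w)=\sigma^{t+1}z+\Psi_t(w)\qquad\text{whenever }\|w\|_\infty\le1/8.
\end{equation}
The right-hand side is the term $s=t$ of the minimum. Let $s\ne t$ and $v=\sigma^tz-\sigma^sz$. We must check that
\begin{equation}\label{eq:check}
\Psi_s(\rho(v+w))-\sigma v\ge\Psi_t(w).
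\end{equation}
Since $s-t\in A-B$, we have $\tp(v)=2$, so all the entries of $\rho(v+w)$ are at least $11/8$. If $v_{i-1}\le1$, the $i$th entry of the left-hand side of~\eqref{eq:check} is at least $3/8$, and that of the right-hand side is at most $1/8$. If $v_{i-1}=2$, then $i-1-t\in A$ and $i-1-s\in B$. In that case both $\Psi_s$ and $\Psi_t$ copy entry $i-1$ to entry $i$, and~\eqref{eq:check} follows from $\rho(v+w)\ge v+w$. This proves the claim.

Let $\lambda=\frac1n\sum_ig_i$, $h=g-\lambda e$ and $F=h+T$. Then $\|h\|_\infty\le1/(16n)$. For $w=e_{I_l}/16$, \eqref{eq:clock} gives by induction
\[
F^t(z+w)=\sigma^tz+\sigma^t\beta(w)+\sum_{k=0}^{t-1}\sigma^kh,\qquad 1\le t\le n.
\]
For $t=n$, the last sum vanishes, because the entries of $h$ add up to zero. Hence
\[
F^n\big(z+e_{I_l}/16\big)=z+e_{I_{l+1}}/16.
\]
The orbit visits in turn the sup-norm balls of radius $1/8$ around the $n$ points $\sigma^tz$, and these balls are disjoint. Its minimal period is therefore $n\binom{m}{\lfloor m/2\rfloor}$. Since $F$ has a bounded orbit, $\lambda$ is the ergodic constant of $g+T$.
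\end{proof}

In this game, the bias of $g+T$ is unique for generic $g$, by~\cite{AGH18}. The long period survives because every rotating coordinate collects the same total payment $\sum_ig_i$ in one revolution. By Corollary~\ref{cor:hyper}, a generic payment on the transitions, however small, reduces all the periods to at most $n$.

\end{document}
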